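# Effective Document Counts in a Latent Space Model for Text Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a text network, the number of documents exchanged varies greatly across pairs of nodes. The error bounds of Zhang et al. (2024) for the preferential latent space model depend on these counts through a harmonic mean. We study how far this dependence can be improved when the latent dimension is fixed, the log odds are bounded and every pair has a document. For every array of counts, we prove minimax lower bounds in terms of the Laplacian $L$ and signless Laplacian $Q$ of the count graph. The bounds for baselines and topic preferences involve $\operatorname{tr}Q^{-1}$, while the bound for positions involves $\operatorname{tr}Q^{-1}+\operatorname{tr}L^{+}$. We give upper bounds when node attributes are independent and nondegenerate, each node prefers most but not all topics, and the counts are polynomially bounded and not dominated by any one node. With $n$ nodes and boundedly many topics, the bounds agree within a factor $O(\log^2 n)$, and within a constant unless a few eigenvalues dominate the traces. The gain over the harmonic mean can be a power of $n$, as can the gap between preferences and positions. The main tool is a Korn inequality for random positions on weighted graphs that need not be expanders.

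## 1 Introduction

In an email corpus or an archive of contracts, a few pairs of nodes exchange thousands of documents and most exchange very few. Zhang, Cai, Li, Niu and Zhang (2024) proposed the preferential latent space model for such data. Each node has a baseline, a latent position and a preference weight for each topic. Together these determine which topics appear in the $m_{ij}$ documents between nodes $i$ and $j$.

Their theory allows the counts $m_{ij}$ to vary, and summarizes them by $\bar m$, the smallest harmonic mean of a node's counts. This summary is insensitive to busy pairs. It stays bounded as soon as one node shares only a single document with half of the others. We ask what the remaining documents are worth.

The answer depends on the parameter. Shifting the baseline of node $i$ by $t_i$, or multiplying its preferences by $e^{t_i}$, affects a pair through $t_i+t_j$. Rotating its position by an angle $t_i$ affects the pair through $t_i-t_j$. The first kind of change is hard to detect when the busy pairs form a nearly bipartite graph. The second is hard to detect when they form separate groups. These observations give lower bounds for every array of counts.

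Our main contribution is to show that, under the assumptions of Section 4, there is essentially no other obstruction. We prove that every perturbation of the positions is close to a field of local linear maps, whose variation over the count graph is controlled by the change in the log odds. We then turn this inequality into an estimator for the nonlinear model. Examples show that no summary of the individual nodes' count distributions gives the correct rate, and that the loss function of Zhang et al. cannot attain it. Our upper bounds average over random node attributes, whereas theirs concern fixed parameters. We show that this randomness cannot simply be dropped.

Several lines of work are related. Ma et al. (2020) analyzed single-layer latent space models. He et al. (2025) and Xie and Huang (2026) obtained gains from pooling layers by one-step estimation. These works have one observation per pair and layer. Inverse Laplacians are known to govern errors in additive models (Jochmans and Weidner, 2019), paired comparisons (Hendrickx et al., 2020) and synchronization of observed relative rotations (Boumal et al., 2014). The closest statistical work is Chen, Xi and Yu (2024), who treat arbitrary sampling patterns for additive and rank-one matrices. For higher rank, Xi et al. (2024) rely on densely sampled submatrices. We allow any fixed dimension, and the busy pairs need not contain dense blocks.

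Singer and Cucuringu (2010) connected matrix completion with rigidity theory. Lew et al. (2023) bound the spectral gap of a stiffness matrix by Laplacian gaps of subgraphs, for specially chosen positions. Our problem requires a comparison of whole quadratic forms, at positions that we do not choose.

Section 2 gives the model and Section 3 the estimator. Section 4 states the bounds, Section 5 gives examples and Section 6 concludes. Proofs are in the supplement.

## 2 Preferential Latent Space Model with Uneven Counts

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $e_i$ for coordinate vectors. A *field* $f=(f_i)_{i\in[n]}$ assigns a number, vector or matrix to each node, and $\|f\|_\infty=\max_i|f_i|$. Fix $d\ge2$ and $b\ge10d$. Positive constants $c,C$ depend only on $d$ and $b$. Throughout, $n$ is sufficiently large and there are $K\ge3$ topics.

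A *design* is a known, nonrandom symmetric integer array $m$ with $m_{ii}=0$ and, as in Zhang et al., $m_{ij}\ge1$ for $i\ne j$. Given the parameters, the topic indicators $y_{ijl}^{(k)}$, for $i<j$, $l\in[m_{ij}]$ and $k\in[K]$, are independent Bernoulli variables with mean $\psi(\Lambda^{(k)}_{ij})$. Here $\psi(t)=1/(1+e^{-t})$ and
$$\Lambda_{ij}^{(k)}=a_i+a_j+W_{ik}W_{jk}u_i^\top u_j,\qquad W_{ik}\ge0,\quad u_i\in\mathbb R^d,\quad |u_i|=1.\tag{1}$$
The same formula defines the unobserved diagonal. The matrix $U$ has rows $u_i^\top$, and $\operatorname{dist}(\hat U,U)=\min_O|\hat U-UO|$ over orthogonal $O$. The harmonic mean is $\bar m=(\max_i n^{-1}\sum_{j\ne i}1/m_{ij})^{-1}$.

Let $D_i=\sum_jm_{ij}$, $L=\operatorname{Diag}(D)-m$ and $Q=\operatorname{Diag}(D)+m$. With $L^+$ the pseudoinverse, put
$$R_Q=\operatorname{tr}Q^{-1},\qquad R=R_Q+\operatorname{tr}L^+,\qquad \mu_Q=\|Q^{-1}\|,\qquad\mu=\max(\mu_Q,\|L^+\|).$$
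Then $\mu\le1/(n-2)$. We regard $1/R_Q$ and $1/R$ as effective document counts. If all counts are equal, both have the order of the common count.

The upper bounds require that no single node be indispensable. Let $P_{ij}=m_{ij}/D_i$, and define
$$V_i(f)=\sum_jm_{ij}|f_j-(Pf)_i|^2=\min_v\sum_jm_{ij}|f_j-v|^2,\qquad V=\sum_iV_i.$$
Thus $V$ measures variation along two-step paths, and $V_i$ is the part due to paths through $i$. We call $m$ **$\tau$-spread** if
$$P_{ij}\le\tau\quad\text{and}\quad V_i(f)\le\tau V(f)\qquad\text{for all }i,j,f.\tag{2}$$
This can be checked from the counts by eigenvalue computations. Changing each count by a bounded factor changes $\tau$ by a bounded factor.

**Proposition 1.**

1. Every design has $\mu\le C/(n\bar m)$, and hence $R\le C/\bar m$.
2. If $\max m_{ij}\le n$, then $R_Q\asymp R\asymp\sum_i1/D_i$.
3. Every design is $(\mu\max m_{ij})$-spread.
4. Suppose the nodes are partitioned into teams of size at least $s\ge3$, and $m_{ij}$ is any function of the teams of $i$ and $j$. Then $m$ is $1/(s-2)$-spread.

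## 3 Estimation

Fix a topic and suppress $k$. Put $x_i=W_{ik}u_i$, $\theta_i=(a_i,x_i)$ and $z_i=(1,x_i)$. Then $\Lambda=F(\theta)$, where $F(\theta)_{ij}=a_i+a_j+x_i^\top x_j$. The derivative of $F$ is
$$(J_z\xi)_{ij}=z_j^\top\xi_i+z_i^\top\xi_j .$$
For an array $h$, write $\|h\|_m^2=\sum_{i,j}m_{ij}h_{ij}^2$.

Deal the documents of each pair alternately into samples I and II, with an independent fair coin deciding where to start. Let $m^{\rm I},m^{\rm II}$ be the resulting counts and $\bar y^{\rm I},\bar y^{\rm II}$ the topic frequencies. Empty averages are zero. Zhang et al. weight pairs equally. We weight documents equally, using
$$\ell(\Gamma)=\sum_{i,j}m^{\rm I}_{ij}\{\log(1+e^{\Gamma_{ij}})-\bar y^{\rm I}_{ij}\Gamma_{ij}\}.$$
Let $\Phi$ be a fixed smooth, compactly supported function with $\Phi(s,t,t')=s/\sqrt{tt'}$ on $[-b^2,b^2]\times[b^{-2},b^2]^2$.

**Algorithm 1.** Run steps 1–3 for each topic, then pool in steps 4–5.

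1. Compute the initial value $\theta^0$ of Section S1. Set $\epsilon=C_2\sqrt{\log n/n}$, with $C_2$ from Lemma S1, and $T=\lceil b\rceil+2$.
2. For $t=0,\dots,T$, put $\Gamma_t(\theta')=F(\theta^t)+J_{z^t}(\theta'-\theta^t)$. Let $\theta^{t+1}$ minimize $\ell(\Gamma_t(\theta'))$ subject to $\|\theta'-\theta^0\|_\infty\le2\epsilon$. Set $\tilde\Lambda=\Gamma_T(\theta^{T+1})$.
3. Form $\tilde y=\tilde\Lambda+\{\bar y^{\rm II}-\psi(\tilde\Lambda)\}/\psi'(\tilde\Lambda)$ entrywise. Let $\hat\Lambda$ minimize $\|\tilde y-h\|_{m^{\rm II}}$ over $h$ in the range of $J_{z^T}$.
4. Let $\hat S_i=\{k:\tilde\Lambda^{(k)}_{ii}-\min_{k'}\tilde\Lambda^{(k')}_{ii}>1/(2b^2)\}$. Let $\hat a_i$ be the average of $\hat\Lambda^{(k)}_{ii}/2$ over $k\notin\hat S_i$, clipped to $[-b,b]$. Put $\hat g^{(k)}_{ij}=\hat\Lambda^{(k)}_{ij}-\hat a_i-\hat a_j$. For $k\in\hat S_i$, clip $\hat g_{ii}^{(k)}$ to $[b^{-2},b^2]$ and let $\hat W_{ik}$ be its square root. Otherwise set $\hat W_{ik}=0$.
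5. Let $\hat G_{ij}$ average $\Phi(\hat g^{(k)}_{ij},\hat g^{(k)}_{ii},\hat g^{(k)}_{jj})$ over $k\in\hat S_i\cap\hat S_j$. Factor the best positive semidefinite approximation of $\hat G$ of rank at most $d$, and normalize the rows to obtain $\hat U$.

The algorithm uses polynomially many convex programs and eigendecompositions. Step 2 is a constrained Gauss–Newton iteration, and step 3 is the classical one-step correction.

## 4 Theoretical Results

Let $S_i=\{k:W_{ik}>0\}$.

**Assumption 1.** For all $i,k$, we have $|a_i|\le b$, $W_{ik}\in\{0\}\cup[1/b,b]$ and $(1/2+1/b)K\le|S_i|\le(1-1/b)K$.

The zero preferences identify the baselines, and any two nodes share a fixed fraction of the topics.

**Assumption 2.** The attributes $(a_i,W_{i\cdot},u_i)$ are independent across nodes, and $\operatorname{Cov}(W_{ik}u_i)\succeq I_d/b$ for all $i,k$.

Their laws are unknown, may differ across nodes and may depend on the design. In particular, frequent correspondents may tend to have similar positions.

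Let $\mathcal P$ be the class of laws satisfying Assumptions 1 and 2. Let $\mathfrak M_a,\mathfrak M_W,\mathfrak M_U$ be the minimax risks over $\mathcal P$ for the losses $|\hat a-a|^2$, $|\hat W-W|^2$ and $\operatorname{dist}^2(\hat U,U)$. Expectations cover both attributes and documents.

**Theorem 1.** For every design,
$$\mathfrak M_a\ge cR_Q/K,\qquad\mathfrak M_W\ge cKR_Q,\qquad\mathfrak M_U\ge cR/K.$$

The same bounds therefore hold for the worst-case risk over fixed parameters. For fixed $K$, the parameters in the proof belong to the parameter space of Zhang et al., with suitable constants.

**Assumption 3.** We have $K\le n^b$ and $\max m_{ij}\le n^b$, and $m$ is $(c_0/\log n)$-spread for a sufficiently small $c_0=c_0(d,b)>0$.

By Proposition 1, the spread condition holds for every design with counts at most $cn/\log n$. It also holds for every team design with teams of size at least $C\log n$.

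**Theorem 2.** Under Assumptions 1–3, Algorithm 1 satisfies
$$\begin{aligned}
\mathbb E|\hat a-a|^2&\le C(R_Q/K+\mu_Q\log^2n),\\
\mathbb E|\hat W-W|^2&\le CK(R_Q+\mu_Q\log^2n),\\
\mathbb E\operatorname{dist}^2(\hat U,U)&\le C(R/K+\mu\log^2n).
\end{aligned}$$

Each leading term sums over a spectrum, while each remainder involves only one eigenvalue. Since $\mu_Q\le R_Q$ and $\mu\le R$, we obtain the following.

**Corollary 1.** Suppose Assumption 3 holds. For bounded $K$, the bounds of Theorem 1 are sharp within a factor $O(\log^2n)$. If $\min(R_Q/\mu_Q,R/\mu)\ge K\log^2n$, then, whether or not $K$ is bounded,
$$\mathfrak M_a\asymp R_Q/K,\qquad\mathfrak M_W\asymp KR_Q,\qquad\mathfrak M_U\asymp R/K.$$

For comparison, take $K$ bounded. Corollary 1 of Zhang et al. then gives $O(\log n/\bar m+\log n/n)$ for each squared error, from a suitable starting value. By Proposition 1, the bounds in Theorem 2 are always $O(1/\bar m)$. When counts are at most $cn/\log n$, their leading term is $\sum_i1/D_i$, so each node's arithmetic mean replaces its harmonic mean. For larger counts, the arrangement of the busy pairs matters too.

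Theorem 2 rests on the next result, in which the weights may be any symmetric nonnegative numbers with $m_{ii}=0$ and $D_i>0$.

**Theorem 3.** For $p,\beta\ge1$ there are $c_0,\kappa>0$, depending only on $p$ and $\beta$, with the following property. Let $m$ be $(c_0/\log n)$-spread. Let $z_1,\dots,z_n\in\mathbb R^p$ be independent, with $|z_i|\le\beta$ and $\mathbb Ez_iz_i^\top\succeq I/\beta$. With probability at least $1-n^{-\beta}$, every field $\xi$ in $\mathbb R^p$ can be written as $\xi_i=A_iz_i+\zeta_i$, with $p\times p$ matrices $A_i$, so that
$$\mathcal K(A,\zeta):=\sum_{i,j}m_{ij}|A_i+A_j^\top|^2+\sum_iD_i|\zeta_i|^2\le\kappa\|J_z\xi\|_m^2.\tag{3}$$

The reverse inequality holds up to a constant for every such representation, because
$$(J_z\xi)_{ij}=z_j^\top(A_i+A_j^\top)z_i+z_j^\top\zeta_i+z_i^\top\zeta_j.\tag{4}$$
In (3), the skew-symmetric part of $A$ is measured by $L$ and the symmetric part by $Q$. The diagonal of (4) does not involve the skew-symmetric part. This explains why $a$ and $W$ can be easier to estimate than $U$. Inequality (3) is an analogue of Korn's inequality in elasticity, and its constant does not depend on a spectral gap.

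## 5 Examples

### 5.1 The same counts in three arrangements

Let $n=2s(s+1)$. Put $m_{ij}=n^2$ on the edges of an $s$-regular graph, and $m_{ij}=1$ on the other pairs. Every node then has the same list of counts, with harmonic mean of order $1$ and arithmetic mean of order $n^{3/2}$. For bounded $K$, the minimax risks have the following exact orders.

| Graph of busy pairs | $\mathfrak M_a$ and $\mathfrak M_W$ | $\mathfrak M_U$ |
|---|---|---|
| Expander | $n^{-3/2}$ | $n^{-3/2}$ |
| Disjoint cliques | $n^{-3/2}$ | $n^{-1/2}$ |
| Disjoint complete bipartite graphs | $n^{-1/2}$ | $n^{-1/2}$ |

Here an expander has all nontrivial adjacency eigenvalues in $[-s/2,s/2]$, as a typical random regular graph does. The bound of Zhang et al. is $O(\log n)$ in every cell.

To verify the table, take an adjacency eigenvector orthogonal to $\mathbf 1$, with eigenvalue $\lambda$. Its eigenvalues for $L$ and $Q$ are $n+(n^2-1)(s-\lambda)$ and $n-2+(n^2-1)(s+\lambda)$. The value $\lambda=s$ has multiplicity of order $\sqrt n$ in the last two rows, and $\lambda=-s$ does so in the last row. All remaining nonzero eigenvalues of $L$ and $Q$ have order $n^{5/2}$. Parts 3 and 4 of Proposition 1 give $\tau=O(n^{-1/2})$, so Corollary 1 applies.

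### 5.2 Limits of the improvement

The loss function of Zhang et al. divides the log-likelihood of each pair by $m_{ij}$. A better analysis of that loss cannot remove the harmonic mean.

**Proposition 2.** Fix parameters satisfying Assumption 1. Suppose that, with probability at least $1-c$, an estimator makes the $a$-gradient of that loss vanish. Its fitted log odds satisfy
$$\frac1n\sum_k\mathbb E|\hat\Lambda^{(k)}-\Lambda^{(k)}|^2\ge\frac c{n^2}\sum_{i\ne j}\frac1{m_{ij}}.$$

The right side has order one in Section 5.1. Substituting the output of Algorithm 1 into (1) makes the left side $O(n^{-1/2})$ or $O(n^{-3/2})$ there.

Neither Assumption 2 nor the spread condition can be omitted from Theorem 2.

**Proposition 3.** Let $m_{ij}=n^2$ for pairs meeting a set $\mathcal H\subset[n]$, and $m_{ij}=1$ for the other pairs.

1. If $|\mathcal H|=\lfloor n/2\rfloor$, the design is $O(1/n)$-spread and $R=O(n^{-2})$. Yet the minimax risk for $U$ over fixed parameters satisfying Assumption 1 is at least $c/K$.
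2. If $|\mathcal H|=1$, then $R=O(1/n)$, but $\mathfrak M_U\ge c/K$.

## 6 Discussion

Under Assumptions 1–3, a text network has two effective document counts. Intensive exchange within teams can determine what each member cares about much more accurately than it determines how the teams are oriented relative to one another.

We have not determined whether the remainder terms in Theorem 2 are necessary, which matters when $K$ is large. Theorem 2 also does not cover vanishing topic probabilities or pairs without documents. Theorem 3 does allow zero weights, but our initialization and our control of quadratic errors use a document for every pair.

# Supplementary Material

"With high probability" means with probability $1-O(n^{-\beta})$ for a fixed, sufficiently large $\beta\ge3b+2$. We use Hoeffding's inequality and the standard $C\sqrt n$ bound on the operator norm of a symmetric matrix with independent, centered, bounded entries. We also use three published results.

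**Matrix Chernoff** (Tropp, 2015, Theorem 5.1.1). Let $X_i$ be independent quadratic forms in dimension $N$, with $0\preceq X_i\preceq\alpha H$ for a fixed form $H$. Measuring eigenvalues relative to $H$,
$$\mathbb E\lambda_{\max}\Big(\sum X_i\Big)\le2\lambda_{\max}\Big(\sum\mathbb EX_i\Big)+\alpha\log N.\tag{5}$$
For each integer $v\ge1$, with probability at least $1-Ne^{-v}$,
$$\sum X_i\succeq\tfrac12\sum\mathbb EX_i-4v\alpha H.\tag{6}$$
This version follows from the usual lower tail bound by adding $8v$ deterministic copies of $\alpha H$ and normalizing the total mean.

**Factor perturbation** (Tu et al., 2016, Lemma 5.4). For $n\times d$ matrices with $X$ of full column rank,
$$\operatorname{dist}^2(X',X)\le2|X'X'^\top-XX^\top|^2/\lambda_{\min}(X^\top X).\tag{7}$$

**The van Trees inequality** (Gill and Levit, 1995). Let $t$ have independent coordinates with density $t_0^{-1}\cos^2\{\pi t_i/(2t_0)\}$ on $[-t_0,t_0]$. Suppose a smooth model has Fisher information at most $\mathcal I$ for all $t$. Every estimator of a smooth function $\phi(t)$ satisfies
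$$\mathbb E(\hat\phi-\phi)^2\ge g^\top(\mathcal I+\pi^2t_0^{-2}I)^{-1}g,\qquad g=\mathbb E\nabla\phi(t).\tag{8}$$

## S1 Initialization

We use a nuclear norm estimator as in Ma et al. (2020), followed by row-wise refitting as in Chen and Li (2024). Fix a topic. Let $\sigma_{ij}$ indicate that the first document of the pair went to sample I, with $\sigma_{ii}=0$. Put $\ell_{ij}(v)=\sigma_{ij}\{\log(1+e^v)-y_{ij1}v\}$.

Let $\check\Lambda$ minimize $\sum_{i,j}\ell_{ij}(\Gamma_{ij})+C_1\sqrt n\|\Gamma\|_*$, where $\|\cdot\|_*$ is the nuclear norm, over
$$\{\alpha\mathbf 1^\top+\mathbf 1\alpha^\top+G:\ \|\alpha\|_\infty\le b,\ G\succeq0,\ G_{ii}\le b^2\}.$$
Set $\check a=\check\Lambda\mathbf 1/n-\mathbf 1(\mathbf 1^\top\check\Lambda\mathbf 1)/(2n^2)$. Obtain $\check x$ by centering the rows and columns of $\check\Lambda$ and factoring the best positive semidefinite approximation of rank at most $d$. Project each $\check\theta_i=(\check a_i,\check x_i)$ onto the ball of radius $4b^2$. Finally, let $\theta_i^0$ minimize $\sum_j\ell_{ij}(\check a_j+\check z_j^\top v)$ over $v$ in that ball.

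The matrix $\Lambda$ is unchanged by
$$x_i\mapsto O(x_i-\bar x),\qquad a_i\mapsto a_i+\bar x^\top x_i-|\bar x|^2/2,\tag{9}$$
where $O$ is orthogonal and $\bar x$ is the mean of the $x_i$.

**Lemma S1.** Under Assumptions 1 and 2, there are constants $C_1,C_2$ such that, with high probability, $\|\theta^0-\theta\|_\infty\le\epsilon$ after a transformation (9).

*Proof.* With high probability, the gradient of $\sum\ell_{ij}$ at $\Lambda$ and the matrix $\sigma-\frac12\mathbf 1\mathbf 1^\top$ have operator norm at most $C\sqrt n$. Also $\sum_j\sigma_{ij}z_jz_j^\top\succeq cnI$ for all $i$.

Put $\Theta=\check\Lambda-\Lambda$. Entrywise multiplication by a feasible matrix increases the nuclear norm by a factor at most $2b+b^2$. Hence $\|\Theta\circ\Theta\|_*\le C\|\Theta\|_*$, and
$$\sum\sigma_{ij}\Theta_{ij}^2\ge|\Theta|^2/2-C\sqrt n\|\Theta\|_*.$$
For large $C_1$, optimality and strong convexity on bounded intervals give
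$$c|\Theta|^2\le C_1\sqrt n(\|\Theta\|_*+\|\Lambda\|_*-\|\Lambda+\Theta\|_*)\le C\sqrt n|\Theta|.$$
The last step uses decomposability of the nuclear norm and $\operatorname{rank}\Lambda\le d+2$. Thus $|\Theta|^2\le Cn$. By (7), $\sum_j|\check\theta_j-\theta_j|^2\le C$ after (9).

The objective for row $i$ therefore has Hessian at least $cnI$. Its gradient at $\theta_i$ differs from $\sum_j\sigma_{ij}\{\psi(\Lambda_{ij})-y_{ij1}\}z_j$ by at most $C\sum_j|\check\theta_j-\theta_j|\le C\sqrt n$. Hoeffding's inequality, applied before (9), bounds that sum by $C\sqrt{n\log n}$. Strong convexity finishes the proof. ∎

## S2 Graph inequalities and proof of Proposition 1

For fields $f,g$, put $\mathcal D(f,g)=\sum_{i,j}m_{ij}|f_i-g_j|^2$ and $\|f\|_D^2=\mathcal D(f,0)$. Then $V(f)=\min_g\mathcal D(f,g)=\mathcal D(f,Pf)$. For scalar fields and $f^\pm=(f\pm g)/2$,
$$\mathcal D(f,g)=2(f^+)^\top Lf^++2(f^-)^\top Qf^-,\qquad f_i-g_j=(f_i^+-f_j^+)+(f_i^-+f_j^-).\tag{10}$$
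Define
$$\mathsf R_{ij}=(e_i-e_j)^\top L^+(e_i-e_j)+(e_i+e_j)^\top Q^{-1}(e_i+e_j).$$
Direct calculation gives
$$\mathsf R_{ij}\le4\mu,\qquad\sum_i\mathsf R_{ii}=4R_Q,\qquad\sum_{i,j}\mathsf R_{ij}\le4nR.\tag{11}$$
We measure arrays by the norm
$$\|h\|_\diamond^2=\max\Big\{\max_{i,j}\frac{|h_{ij}|^2}{\mathsf R_{ij}},\ \frac1{\mu_Q}\sum_i|h_{ii}|^2,\ \frac1{n\mu}\sum_{i,j}|h_{ij}|^2\Big\}.$$
It is monotone in the magnitudes of the entries and invariant under transposition. Applying (10) and Cauchy–Schwarz to each coordinate gives
$$\|(f_i-g_j)_{i,j}\|_\diamond^2\le C\mathcal D(f,g).\tag{12}$$

*Proof of Proposition 1.* For part 1, the pairs with $m_{ij}<\bar m/10$ form a graph of maximum degree at most $n/10$. Both its Laplacians have norm at most $n/5$. Comparison with the complete graph gives $1/\mu\ge(\bar m/10)(n-2-n/5)$.

For part 2, $(Q^{-1})_{ii}\ge1/D_i$. Write either $Q$ or $L+\mathbf 1\mathbf 1^\top$ as $Z+E$, with $Z$ its diagonal. Then
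$$(Z+E)^{-1}=Z^{-1}-Z^{-1}EZ^{-1}+Z^{-1}E(Z+E)^{-1}EZ^{-1}.$$
The trace is at most $\sum_iD_i^{-1}+(n-2)^{-1}\sum_{i,j}m_{ij}^2/D_i^2\le C\sum_iD_i^{-1}$.

For part 3, $D_i\ge1/\mu$. With $\bar f$ the mean of $f$, we have $V_i(f)\le(\max m_{ij})|f-\bar f\mathbf 1|^2$. Identity (10) gives $V(f)\ge|f-\bar f\mathbf 1|^2/\mu$.

For part 4, $P_{ij}\le1/(s-1)$. Also $V_i(f)=(2D_i)^{-1}\sum_{j,l}m_{ij}m_{il}|f_j-f_l|^2$. Each nonzero term appears with the same coefficient in $V_{i'}$ for at least $s-2$ members $i'$ of the team of $i$. ∎

## S3 Proofs of the lower bounds

*Proof of Theorem 1.* Independently for each node, draw a uniform set $S_i$ of $\lceil0.6K\rceil$ topics and a uniform unit vector $u_i^0$. Reveal these to the estimator. Start from $a_i=-2$, $W_{ik}=1\{k\in S_i\}$ and $u_i=u_i^0$. We perturb these values using the prior in (8). For a small constant $t_0$, each resulting law lies in $\mathcal P$. Since $\mu\le1/(n-2)$, the prior information in (8) affects only constants below.

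*Baselines.* Take $a_i=-2+t_i$. The information is at most $KQ/4$. Summing (8) over $i$ gives $cR_Q/K$.

*Preferences.* Take $W_{ik}=e^{t_{ik}}1\{k\in S_i\}$. The information is block diagonal in $k$, with each block at most $CQ$. Each $k\in S_i$ contributes at least $c(Q^{-1})_{ii}$, giving $cKR_Q$.

*Positions.* Let $\Xi$ be $e_2e_2^\top$ or $e_1e_2^\top-e_2e_1^\top$, and take
$$u_i=e^{t_i\Xi}u_i^0/|e^{t_i\Xi}u_i^0|,\qquad W_{ik}=|e^{t_i\Xi}u_i^0|\,1\{k\in S_i\}.$$
The log odds depend on $t_i+t_j$ in the first case and on $t_i-t_j$ in the second. The information is at most $CKQ$ or $CKL$, respectively.

Put $G=UU^\top$, $\bar u_i=\mathbb E(u_i\mid u_i^0)$ and $v_i=\mathbb E(\partial u_i/\partial t_i\mid u_i^0)$. The conditional mean gradient of $G_{ij}$ is $g_{ij}=(v_i^\top\bar u_j)e_i+(v_j^\top\bar u_i)e_j$. Hence
$$\mathbb E\sum_{i<j}g_{ij}g_{ij}^\top=\{(n-1)\alpha-\gamma\}I+\gamma\mathbf 1\mathbf 1^\top,$$
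where $\alpha=\mathbb E(v_1^\top\bar u_2)^2$ and $\gamma=\mathbb E\{(v_1^\top\bar u_2)(v_2^\top\bar u_1)\}$. Cauchy–Schwarz gives $|\gamma|\le\alpha$. As $t_0\to0$, $\alpha$ tends to $d^{-1}\mathbb E|\Xi u-(u^\top\Xi u)u|^2>0$, with $u$ uniform on the sphere. The displayed positive semidefinite matrix is therefore at least $cn(I-\mathbf 1\mathbf 1^\top/n)$.

For $\Xi=e_2e_2^\top$, symmetry under coordinate sign changes makes $\mathbb Ev_1\bar u_1^\top$ diagonal. Then $\gamma=\operatorname{tr}\{(\mathbb Ev_1\bar u_1^\top)^2\}\ge0$, and the matrix is at least $cnI$.

By (8), the two priors force $\mathbb E|\hat G-G|^2$ to be at least $cnR_Q/K$ and $cn\operatorname{tr}L^+/K$, respectively. Normalizing the rows of any $\hat U$ at most doubles its distance from $U$. After normalization, $|\hat U\hat U^\top-G|^2\le4n\operatorname{dist}^2(\hat U,U)$. Taking the larger of the two bounds proves the theorem. ∎

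*Proof of Proposition 2.* Let $\bar y$ denote frequencies over all documents, and put $Z_i=\sum_k\sum_{j\ne i}\{\bar y^{(k)}_{ij}-\psi(\Lambda^{(k)}_{ij})\}$. When the gradient vanishes, $\bar y$ can be replaced by $\psi(\hat\Lambda)$ in this sum. Consequently,
$$Z_i^2\le nK\sum_{j,k}(\hat\Lambda^{(k)}_{ij}-\Lambda^{(k)}_{ij})^2.$$
We have $\mathbb EZ_i^2\asymp K\sum_{j\ne i}1/m_{ij}$, and Hoeffding's inequality gives $\mathbb EZ_i^4\le C(\mathbb EZ_i^2)^2$. By Cauchy–Schwarz, the exceptional event carries at most half of $\mathbb EZ_i^2$ if $c$ is small. Sum over $i$. ∎

*Proof of Proposition 3.* In part 1, the spread bound follows from Proposition 1. The busy pairs form a clique joined completely to the other nodes, which gives $\mu=O(n^{-3})$. In part 2, they form a star. All but one eigenvalue of each of $L$ and $Q$ is then at least $n^2$, so $R=O(1/n)$.

Outside $\mathcal H$, use the position prior above with $\Xi=e_2e_2^\top$. Inside $\mathcal H$, leave $a$ and $W$ unperturbed and set $u_j=e_1$. Pairs meeting $\mathcal H$ carry no information about $t$, so the information is at most $CKnI$. Summing (8) over pairs outside $\mathcal H$ gives risk at least $c/K$. This proves part 1.

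For part 2, give the hub position $e_1$ with probability $1/2$, and a uniform position otherwise. This law lies in $\mathcal P$, and the same argument applies on the first event. ∎

## S4 Proof of Theorem 3

The proof bounds each node's share of a quadratic form, as Spielman and Srivastava (2011) do for edges. It also uses the local regression residuals of tangent space alignment (Zhang and Zha, 2004), and a decoupling argument in the style of Bourgain and Tzafriri (1987). Constants in this section depend on $p$ and $\beta$.

Call a bounded configuration $z$ *regular* if it has property (3) and
$$\sum_jm_{ij}z_jz_j^\top\succeq cD_iI\ \text{ for all }i,\qquad\sum_{i,j}m_{ij}|\{B_i-(PB)_j\}z_j|^2\ge cV(B)\tag{13}$$
for all matrix fields $B$ with $p$ columns. We prove that $z$ is regular.

**Step 1: local regressions.** By (2), the $j$th summands of the two sums in (13) are at most $\beta^2\tau D_iI$ and $\beta^2\tau V(B)$. Their means are at least $m_{ij}I/\beta$ and $V_j(B)/\beta$. It suffices to consider $B$ with one row. Thus (6), with $v=\lceil C\log n\rceil$, proves (13) when $c_0$ is small.

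For a vector field $f$, define
$$N_z(f)=\min_B\sum_{i,j}m_{ij}|f_j-B_iz_j|^2.$$
Its square root is a seminorm. For the minimizer $B$, put
$$A=PB,\qquad\zeta_j=f_j-A_jz_j,\qquad\rho_{ij}=f_j-B_iz_j=\zeta_j+(A_j-B_i)z_j.\tag{14}$$
The cross terms in $\sum m_{ij}|\rho_{ij}|^2$ vanish, since $\sum_im_{ij}(A_j-B_i)=0$. Hence (13) gives
$$\|\zeta\|_D^2+\mathcal D(A,B)\le CN_z(f),\qquad\|B\|_\infty\le C\|f\|_\infty.\tag{15}$$
Also $V(A)\le\mathcal D(A,B)$. For any field $E$ of square matrices and either sign,
$$\|E\|_D^2\le C\sum_{i,j}m_{ij}|E_i^\top z_j|^2\le C\sum_jD_j|E_jz_j|^2+C\mathcal D(E,\pm E^\top).\tag{16}$$

**Step 2: a coloring.** On arbitrary pairs of fields $(\zeta,A)$, define the deterministic forms
$$H_{ij}=m_{ij}\{|\zeta_j|^2+|A_j-(PA)_i|^2\},\qquad H_i=\sum_jH_{ij},\qquad H=\sum_iH_i=\|\zeta\|_D^2+V(A).$$
By (2), $H_i\preceq\tau H$. We claim that for every $q$ there is a coloring $\pi:[n]\to[q]$ with
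$$\sum_{\pi_i=\pi_j}H_{ij}\preceq\delta H,\qquad\delta=8/q+4\tau\log(2n).\tag{17}$$
It suffices to treat scalar fields. Choose the colors independently and uniformly, and let $\mathcal A$ be an independent uniform subset of $[n]$. The left side of (17) equals
$$4\,\mathbb E_{\mathcal A}\sum_{i\in\mathcal A}\sum_{j\notin\mathcal A}1\{\pi_i=\pi_j\}H_{ij}.$$
Condition on $\mathcal A$ and the colors outside it. The summands indexed by $i$ are independent and at most $\tau H$, and their total mean is at most $H/q$. By (5) and Jensen's inequality, the expected largest eigenvalue relative to $H$ is at most $\delta$. This proves the claim.

Fix such a coloring with $\delta\le1/2$, and put $m'_{ij}=m_{ij}1\{\pi_i\ne\pi_j\}$. Taking $\zeta=e_i$ and $A=0$ in (17) shows that $\sum_j(m_{ij}-m'_{ij})\le\delta D_i$. By (6), we may also assume $\sum_jm'_{ij}z_jz_j^\top\succeq cD_iI$ for all $i$.

**Step 3: $J_z$ controls the residuals.** For arbitrary $(\zeta,A)$, with $\zeta_j\in\mathbb R^p$ and $A_j\in\mathbb R^{p\times p}$, put
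$$w_{ij}=\zeta_j+\{A_j-(PA)_i\}z_j.$$
Regress $w_{ij}$ on $z_j$ with weights $m'_{ij}$, and write the residuals as $\rho'_{ij}=w_{ij}-M_iz_j$. The quadratic form
$$X_i(\zeta,A)=\sum_jm'_{ij}(z_i^\top\rho'_{ij})^2$$
is at most $CH_i\preceq C\tau H$. The residuals appearing in $X_i$ depend only on positions of colors other than $\pi_i$. Conditional on those positions, the forms within one color class are independent, with means at least $\beta^{-1}\sum_jm'_{ij}|\rho'_{ij}|^2$. Apply (6) to each class and add. Simultaneously for all $(\zeta,A)$,
$$\sum_iX_i\ge\frac1{2\beta}\sum_{i,j}m'_{ij}|\rho'_{ij}|^2-Cq\tau(\log n)H.\tag{18}$$
The regression coefficients satisfy $cD_i|M_i|^2\le\sum_jm'_{ij}|w_{ij}|^2\le CH_i$. Together with (17), this gives
$$\sum_{i,j}(m_{ij}-m'_{ij})|\rho'_{ij}|^2\le C\delta H.\tag{19}$$

Given $\xi$, now choose $(\zeta,A)$ by (14) with $f=\xi$. Then $H\le CN_z(\xi)$. The $\rho'_{ij}$ are also the residuals from regressing $\xi_j$ on $z_j$ with weights $m'_{ij}$. In particular, $N_z(\xi)\le\sum m_{ij}|\rho'_{ij}|^2$, and
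$$X_i=\min_v\sum_jm'_{ij}(z_i^\top\xi_j-v^\top z_j)^2\le\sum_jm_{ij}(J_z\xi)_{ij}^2.$$
Combining these facts with (18) and (19),
$$\|J_z\xi\|_m^2\ge\{(2\beta)^{-1}-C\delta-Cq\tau\log n\}N_z(\xi).$$
Here $C$ does not depend on $q$. Choose $q$ large and then $c_0$ small. We obtain
$$N_z(\xi)\le C\|J_z\xi\|_m^2.\tag{20}$$

**Step 4: symmetry.** Keep the notation of (14), and put $E_i=A_i+B_i^\top$. Then
$$(J_z\xi)_{ij}=z_j^\top(\zeta_i+E_iz_i)+z_i^\top\rho_{ij}.$$
By (13), (15) and (20), $\sum_iD_i|E_iz_i|^2\le C\|J_z\xi\|_m^2$. Moreover, $E_j-E_i^\top=(A_j-B_i)-(A_i-B_j)^\top$, so $\mathcal D(E,E^\top)\le4\mathcal D(A,B)$. Inequality (16) now gives $\|E\|_D^2\le C\|J_z\xi\|_m^2$. Since $A_j+A_i^\top=(A_j-B_i)+E_i^\top$, we obtain (3).

We applied (6) at most $2n+q+1$ times, in dimension $O(n)$. A sufficiently large constant in $v=\lceil C\log n\rceil$ gives the stated probability. ∎

The iterates of Algorithm 1 depend on the data, so we also need a deterministic stability statement.

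**Lemma S2.** Suppose $z$ is regular. With adjusted constants, so is $(Mz_i)$ whenever $\|M\|$ and $\|M^{-1}\|$ are bounded, and so is every $z'$ with $\|z'-z\|_\infty$ below a small constant. Every regular configuration satisfies (20), and, in the notation of (14),
$$\|J_z\xi\|_\diamond\le C\|J_z\xi\|_m,\qquad\|\rho\|_\diamond^2\le CN_z(f).\tag{21}$$

*Proof.* The inequalities in (13) are stable under both changes. For $Mz$, apply (3) to $M^\top\xi$ and use the representation $(M^{-\top}AM^{-1},M^{-\top}\zeta)$.

Now let $\delta=\|z'-z\|_\infty$. Given $\xi'$, choose a representation $\xi'_i=A_iz_i'+\zeta_i$ minimizing $s^2=\mathcal K(A,\zeta)$. Put $\xi_i=A_iz_i+\zeta_i$. By (3) and (4), $\xi$ has a representation $(A^1,\zeta^1)$ at $z$ with
$$s_1:=\mathcal K(A^1,\zeta^1)^{1/2}\le C\|J_{z'}\xi'\|_m+C\delta s.$$
For $E=A-A^1$ we have $E_iz_i=\zeta_i^1-\zeta_i$, so (16) gives $\|E\|_D\le C(s+s_1)$. Also
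$$\xi_i'=A_i^1z_i'+\zeta_i^1+E_i(z_i'-z_i).$$
Minimality yields $s\le s_1+C\delta(s+s_1)$. For small $\delta$, this proves (3) at $z'$.

Property (3) implies (20) by trying $B_i=-A_i^\top$ in the definition of $N_z$. Finally, (21) follows by applying (12) to each term of (4) and (14). ∎

## S5 Proof of Theorem 2

Fix a topic until Step 4. Assumptions 1 and 2 imply the hypotheses on $z$ in Theorem 3. Work on the events of Section S4 and Lemma S1, and apply (9). That transformation acts on $z$ by a bounded matrix with bounded inverse. By Lemma S2, every $z'$ with $\|z'-z\|_\infty\le3\epsilon$ is regular. This includes every iterate $z^t$.

**Step 1: two uniform bounds.** With high probability, for all such $z'$ and all $h=J_{z'}\xi$,
$$\min(\|h\|^2_{m^{\rm I}},\|h\|^2_{m^{\rm II}})\ge\|h\|_m^2/4.\tag{22}$$
To see this, subtract from $A$ in (3) the mean of its skew-symmetric part. This leaves $h$ unchanged, and by (10) lets us assume $\sum_i|\xi_i|^2\le C\|h\|_m^2/n$. The symmetric matrix $\Omega=m^{\rm I}-m/2$ has independent, centered, bounded entries. With high probability, $\|\Omega\|\le C\sqrt n$ and $\max_i\|\sum_j\Omega_{ij}z_jz_j^\top\|\le C\sqrt{n\log n}$. Therefore
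$$\sum_{i,j}\Omega_{ij}h_{ij}^2=2\sum_i\xi_i^\top\Big(\sum_j\Omega_{ij}z_j'z_j'^\top\Big)\xi_i+2\sum_{i,j}\Omega_{ij}\langle\xi_iz_i'^\top,z_j'\xi_j^\top\rangle$$
has absolute value at most $Cn\epsilon\sum_i|\xi_i|^2\le C\epsilon\|h\|_m^2$. This proves (22).

Next, with high probability, for all such $z'$ and all $h=J_{z'}\eta$ with $\|\eta\|_\infty\le1$,
$$|\langle\nabla\ell(\Lambda),h\rangle|\le C\sqrt{n\log n}\,(\|h\|_m+1).\tag{23}$$
Indeed, the arrays $J_{z'}\eta$ with bounded $z'$ and $\eta$ have a deterministic entrywise $n^{-b-2}$-net of size $\exp(Cn\log n)$. Apply Hoeffding's inequality on this net, and use $m_{ij}\le n^b$ to bound the approximation error.

**Step 2: contraction.** Put $\Delta=x-x^t$ and $\nu_t=N_{z^t}(\Delta)$. Apply (14) to $\Delta$ at $z^t$, and define
$$\chi_i=\tfrac12B_i^\top\Delta_i,\qquad r_{ij}=\tfrac12(\Delta_i^\top\rho_{ij}+\Delta_j^\top\rho_{ji}).$$
The quadratic error splits as $\Delta_i^\top\Delta_j=(J_{z^t}\chi)_{ij}+r_{ij}$. Thus $\Gamma_t(\theta+\chi)=\Lambda-r$. By (15) and (21),
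$$\|\chi\|_\infty\le C\epsilon^2,\qquad\|r\|_m^2+\|r\|_\diamond^2\le C\epsilon^2\nu_t.\tag{24}$$
In particular, $\theta+\chi$ is feasible in step 2 of the algorithm.

Put $\eta=\theta^{t+1}-\theta-\chi$ and $h=J_{z^t}\eta$. Optimality, strong convexity, (22) and (23) give
$$0\ge\ell(\Lambda-r+h)-\ell(\Lambda-r)\ge c\|h\|_m^2-C\|r\|_m\|h\|_m-C\sqrt{n\log n}\,(\|h\|_m+1).$$
Hence, using (20),
$$N_{z^t}(\eta)+\|h\|_m^2\le C(\epsilon^2\nu_t+n\log n).\tag{25}$$
The identity $2\chi_j-A_i^\top B_iz_j^t=(B_j-A_i)^\top\Delta_j+A_i^\top\rho_{ij}$ and (15) also give $N_{z^t}(\chi)\le C\epsilon^2\nu_t$.

It remains to change the base point. For regular $z',z''$, compose the local regression of $f$ on $z''$ with that of $z''$ on $z'$. By (15),
$$N_{z'}(f)^{1/2}\le N_{z''}(f)^{1/2}+C\|f\|_\infty N_{z'}(z''-z')^{1/2}.$$
Taking $f=x-x^t$ and $\{z',z''\}=\{z,z^t\}$ shows that $\nu_t\asymp N_z(x-x^t)$ for every $t$. Taking $f=\chi+\eta$, $z'=z$ and $z''=z^t$ then gives
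$$\nu_{t+1}\le C\epsilon^2\nu_t+Cn\log n.$$
Since $\nu_0\le Cn^{b+2}$, we have $\nu_T\le Cn\log n$. From now on, $r$ refers to $t=T$. By (24), (25) and the constraint in the algorithm,
$$\|r\|_m^2+\|r\|_\diamond^2\le C\log^2n,\qquad\|\tilde\Lambda-\Lambda\|_m^2\le Cn\log n,\qquad\max_{i,j}|\tilde\Lambda_{ij}-\Lambda_{ij}|\le C\epsilon.\tag{26}$$

**Step 3: the fresh sample.** All events used so far depend only on the attributes, the coins and sample I. Condition on these. For pairs represented in sample II, Taylor expansion gives $\tilde y=\Lambda+r'+\omega$, where
$$|r'_{ij}|\le C(\tilde\Lambda_{ij}-\Lambda_{ij})^2,\qquad\omega_{ij}=\{\bar y^{\rm II}_{ij}-\psi(\Lambda_{ij})\}/\psi'(\tilde\Lambda_{ij}).$$
By (26), $\|r'\|_{m^{\rm II}}^2\le C\log^2n$. The $\omega_{ij}$, $i<j$, are independent, centered and sub-Gaussian with variance proxy $C/m_{ij}^{\rm II}$.

Let $\Pi$ be the projection in step 3 of the algorithm. It is well defined by (21) and (22). Its range contains $F(\theta^T)=J_{z^T}(a^T,x^T/2)$, and hence contains $\Lambda-r$. Therefore
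$$\hat\Lambda-\Lambda=\mathsf e+\mathsf b,\qquad\mathsf e=\Pi\omega,\qquad\mathsf b=\Pi(r+r')-r.$$
By (21) and (22), $\|\Pi g\|_\diamond\le C\|g\|_{m^{\rm II}}$ for every symmetric array $g$. In particular, the functional $g\mapsto(\Pi g)_{ij}$ has squared norm at most $C\mathsf R_{ij}$. So $\mathsf e_{ij}$ is centered and sub-Gaussian, and
$$\mathbb E\mathsf e_{ij}^2\le C\mathsf R_{ij},\qquad\mathbb E\mathsf e_{ij}^4\le C\mathsf R_{ij}^2,\qquad\|\mathsf b\|_\diamond^2\le C\log^2n.\tag{27}$$

**Step 4: pooling.** Intersect the preceding events over all topics. Under our conditioning, the arrays $\mathsf e^{(k)}$ are independent and the $\mathsf b^{(k)}$ are fixed. Since $\Lambda^{(k)}_{ii}=2a_i+W_{ik}^2$, Assumption 1 and (26) give $\hat S_i=S_i$. Every average in steps 4 and 5 of the algorithm thus contains at least $K/b$ terms. It follows that
$$\mathbb E(\hat a_i-a_i)^2\le\frac CK\Big\{\mathsf R_{ii}+\sum_k(\mathsf b_{ii}^{(k)})^2\Big\}.$$
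Summing and using (11) and (27) proves the bound for $a$. The bound for $W$ follows from
$$|\hat W_{ik}-W_{ik}|\le C(|\mathsf e^{(k)}_{ii}|+|\mathsf b^{(k)}_{ii}|+|\hat a_i-a_i|).$$

For $G=UU^\top$, expand $\Phi$ to first order in the noise, with a quadratic remainder. Use its Lipschitz property for the errors due to $\mathsf b$ and $\hat a$. The linear noise terms are centered and independent across topics. With $\bar{\mathsf R}_{ij}=\mathsf R_{ij}+\mathsf R_{ii}+\mathsf R_{jj}$, we obtain
$$\begin{aligned}\mathbb E(\hat G_{ij}-G_{ij})^2\le C\Big[&\bar{\mathsf R}_{ij}/K+\bar{\mathsf R}_{ij}^2+\mathbb E(\hat a_i-a_i)^2+\mathbb E(\hat a_j-a_j)^2\\&+K^{-1}\sum_k\{(\mathsf b^{(k)}_{ij})^2+(\mathsf b^{(k)}_{ii})^2+(\mathsf b^{(k)}_{jj})^2\}\Big].\end{aligned}$$
By (11) and $R\le2n/(n-2)$, we have $\sum_{i,j}\bar{\mathsf R}_{ij}^2\le Cn\mu$. Summation therefore gives
$$\mathbb E|\hat G-G|^2\le Cn(R/K+\mu\log^2n).$$
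On the event of Lemma S1, $U^\top U\succeq b^{-2}\sum_iW_{i1}^2u_iu_i^\top\succeq cnI$. Inequality (7) now proves the bound for $U$, since the rank truncation and the row normalization each at most double the relevant distance.

The excluded events have total probability $O(Kn^{-\beta})$, and all three losses are at most $CnK$. They contribute at most $Cn^{-b-1}\le C\mu_Q$ to the risks. This completes the proof. ∎
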